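# Self-Sharpening Discriminators: How Can One-Layer ReLU Generators Be Learned Without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-layer ReLU generator outputs $\mathsf{ReLU}(Wz+b)\in\mathbb R^d$ for a hidden Gaussian $z$. Known efficient algorithms for learning it in total variation need samples and time polynomial in the condition number $\kappa$ of $WW^\top$. They give no such guarantee when the latent dimension is below $d$. Wu, Dimakis and Sanghavi asked in 2019 whether the dependence on $\kappa$ can be removed. We prove that it can. Our algorithm uses $\mathsf{poly}(d/\varepsilon)$ samples for every bias and every $\kappa$, and its running time depends only polylogarithmically on the magnitudes and conditioning of the parameters. For rational weights of any rank, the time is polynomial in their description length. These guarantees extend to conditional generators with arbitrary inputs. Without a time limit, a nearly optimal $O(d^2\log(d/\varepsilon)/\varepsilon^2)$ samples suffice at full rank. The algorithm builds each discriminator from a frozen copy of the current generator, so that its resolution improves during training.

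# 1 Introduction

The map $z\mapsto\mathsf{ReLU}(Wz+b)$ is the simplest nonlinear generative network. Generators usually have fewer latent variables than outputs, so the covariance $\Sigma=WW^\top$ is singular or nearly so. Without the ReLU this causes no difficulty, since the empirical covariance is accurate in every direction relative to the variance in that direction. With the ReLU, each sample reveals a different set of coordinates, and this set depends on the values that are hidden. *Can such a generator be learned efficiently in total variation (TV), however badly it is conditioned?*

Earlier results stop short of this.

- Wu, Dimakis and Sanghavi [20] learn it from $\widetilde O(\kappa^2d^2/\varepsilon^2)$ samples, if $b\ge0$ and $\Sigma$ has condition number $\kappa<\infty$. They pose the removal of $\kappa$ as an open problem.
- Bhattacharyya, Daskalakis, Gouleakis and Wang [3] treat general coordinatewise censoring. Their result allows negative biases if every pair of coordinates is visible with probability at least $\alpha$. It uses $\widetilde O(\kappa^2d^2/(\alpha\varepsilon^2))$ samples.
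- Jalal, Kang, Uppal, Ramchandran and Price [10] allow an arbitrary conditioning input, and their sample bound grows only with $\log\kappa$. It is a guarantee for the maximum likelihood estimator, for which we know no polynomial-time algorithm.¹
- Analyses of GAN training [1, 13] control parameter or Wasserstein error, at a cost polynomial in the inverse error. To deduce a TV bound, one needs this error to be below the smallest eigenvalue of $\Sigma$.

(Appendix A covers further related work.)

We give a polynomial-time algorithm with *no assumption on the rank, the conditioning, or the signs of the biases*. We learn the distribution and not the parameters, which can require exponentially many samples when biases are negative [20].

¹ The log-likelihood is not concave in the natural parameters. In two dimensions, take zero mean and a precision matrix with diagonal $1$ and off-diagonal $-\rho$. The output $0$ has log-likelihood $\log(\frac14+\frac{\arcsin\rho}{2\pi})$, whose slope tends to $+\infty$ as $\rho\uparrow1$.

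## 1.1 Self-Sharpening: Measuring a Generator in Its Own Units

Our starting point is the analysis of GANs by Allen-Zhu and Li [1]. Their discriminator decodes samples using a frozen checkpoint of the generator. A better generator then permits a finer discriminator, and the error falls geometrically. They also match one-neuron and two-neuron statistics to learn a Gaussian ReLU layer.

We use both ideas, with the checkpoint supplying a *norm*. Each sample is whitened by the checkpoint's covariance on its visible coordinates. A variance of $2^{-100}$ is then no harder to see than a variance of $1$. However, whitening also magnifies the bias caused by the ReLU, so this bias has to be cancelled exactly.

> **Swap property (see Section 3.1).** There is an observable statistic $H(\theta,\theta')$ that is affine in each of two candidate generators. Its mean is zero on every activation pattern when $\theta$ is the truth. Swapping the candidates and transposing changes it by exactly the difference of their covariances.

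Thus the truth passes the test against every competitor, while a wrong covariance fails the test against the truth. Since the test is affine in the competitor, polynomially many competitors suffice.

# 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\Sigma_T$ for a principal submatrix. Time counts exact real arithmetic operations, square roots, comparisons and Gaussian draws.

## 2.1 The Target Distribution

A parameter is a pair $\theta=(M,\Sigma)$ with $M\in\mathbb R^{d\times m}$ and $\Sigma\succeq0$. An input $v\in\mathbb R^m$ comes from an arbitrary unknown distribution, and

$$x=\mathsf{ReLU}(y),\qquad y\mid v\sim\mathcal N(Mv,\Sigma).$$

Let $P_\theta$ be the law of $(v,x)$. We receive independent samples from $P_{\theta^\star}$ and write $\sigma_j^2=\Sigma^\star_{jj}$. The model of [20] is the case $m=1$, $v\equiv1$. The general case is the model of [10], also known as multivariate Tobit regression.

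## 2.2 Learner Network (Generator)

The learner outputs a sampler that produces $x$ from $v$. Its error is the TV distance between the resulting law of $(v,x)$ and $P_{\theta^\star}$. At full rank, our sampler is another one-layer network. At lower rank, it is a one-layer Gaussian generator followed by a thresholding step and an exact linear correction.

## 2.3 Theorem Statement

Let $\varepsilon\in(0,1/2]$. The bounds $\Gamma\ge2$ and $B$ below are given to the algorithm.

**Theorem 2.1** (full rank)**.** *Suppose $|v|,\|M^\star\|_F\le\Gamma$ and $\Gamma^{-1}I\preceq\Sigma^\star\preceq\Gamma I$. From $\mathsf{poly}(dm/\varepsilon)$ samples, in time $\mathsf{poly}(dm/\varepsilon,\log\Gamma)$, one can find $\theta$ such that $\mathrm{TV}(P_\theta,P_{\theta^\star})\le\varepsilon$ with probability at least $1-\varepsilon$.*

**Theorem 2.2** (any rank)**.** *Suppose $\Sigma^\star\succeq0$ is rational with description length at most $B$, and $|v|,\|M^\star\|_F\le2^B$. From $\mathsf{poly}(dm/\varepsilon)$ samples, in time $\mathsf{poly}(dm/\varepsilon,B)$, one can construct a polynomial-time sampler that has error at most $\varepsilon$ with probability at least $1-\varepsilon$.*

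Neither sample bound depends on $\Gamma$ or $B$. As observed in [10], guarantees for arbitrary inputs compose across layers.

**Corollary 2.3.** *Let $x_\ell=\mathsf{ReLU}(M_\ell x_{\ell-1}+b_\ell+W_\ell z_\ell)$ for $\ell\in[L]$, with $x_0=0$ and independent standard Gaussians $z_\ell$. Suppose each layer has width at most $d$ and rational weights of description length at most $B$. From $\mathsf{poly}(dL/\varepsilon)$ samples of $(x_1,\dots,x_L)$, their joint law can be learned to TV error $\varepsilon$ in time $\mathsf{poly}(dL/\varepsilon,B)$, with probability at least $1-\varepsilon$.*

Our last result closes, up to logarithms, the gap between the upper and lower sample bounds in [20].

**Theorem 2.4.** *For $v\equiv1$, any bias and any $\Sigma^\star\succ0$, an inefficient estimator has TV error at most $\varepsilon$ with probability $0.9$ from $O(d^2\log(d/\varepsilon)/\varepsilon^2)$ samples. This is optimal up to logarithmic factors.*

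# 3 Learning Algorithm

We choose large absolute constants $C_1,C_2,K_0$, in this order, and set

$$K=\lceil K_0dm/\varepsilon\rceil,\quad \tau=K^{-6},\quad h=K\tau,\quad \gamma=K^{-C_1},\quad\eta=\gamma^{21},\quad n=\lceil(K/\eta)^{C_2}\rceil .$$

The notation $A\lesssim A'$ means $A\le K^CA'$ for an absolute constant $C$ that does not depend on $C_1$ or $C_2$. One spare factor of $\gamma$ therefore absorbs any hidden factor.

Call the target *normalized* if $K^{-3}\le\sigma_j\le1$ and $\Pr[y_j>0]\ge1/K$ for all $j$. A coordinatewise warm start achieves this (Lemma B.3), so we assume it in Sections 3 and 4.

For each sample, draw $\xi\sim\mathcal N(0,I_d)$ and define its *pattern*

$$\mathcal T=\{j:g_j>h\},\qquad g=y+\tau\xi .$$

If $|\xi|\le K$, then $\mathcal T=\{j:x_j+\tau\xi_j>h\}$ and $y_{\mathcal T}=x_{\mathcal T}$, so both are observable. We call the law of $(v,\mathcal T,y_{\mathcal T})$ the *soft law*. We draw $n$ samples once, and $\widehat{\mathbb E}$ denotes their average.

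## 3.1 Learn the Visible Coordinates

For a candidate $\theta'=(M',\Sigma')$ and a competitor $\theta''=(M'',\Sigma'')$, put

$$r_{\theta'}=y-M'v-\Sigma'\xi/\tau,\qquad H(\theta',\theta'')=r_{\theta'}r_{\theta''}^\top-\Sigma'-\Sigma'\Sigma''/\tau^2 .$$

Given $v$, the Gaussian vector $r_{\theta^\star}$ is centered and has covariance $\Sigma^\star-\Sigma^\star=0$ with $g$. It is therefore independent of $g$. This is the Gaussian splitting used in selective inference [14, 17, 18]. The covariance of $r_{\theta^\star}$ with $r_{\theta'}$ is $\Sigma^\star+\Sigma^\star\Sigma'/\tau^2$, and conditioning on $g$ does not change it. Hence, for every $\theta'$,

$$\mathbb E[r_{\theta^\star}\mid v,g]=0,\qquad \mathbb E[H(\theta^\star,\theta')\mid v,g]=0. \tag{3.1}$$

The definition also gives the swap identity

$$H(\theta',\theta'')-H(\theta'',\theta')^\top=\Sigma''-\Sigma'. \tag{3.2}$$

Now freeze a checkpoint $\theta=(M,\Sigma)$ with $\Sigma\succ0$. Let $R_T$ be $(\Sigma_T)^{-1}$ padded with zeros. For competitors $\pi,\pi'$, define the discriminators

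$$D^{\rm cov}_{\pi,\pi'}(\theta')=\widehat{\mathbb E}\,\big\langle R_{\mathcal T}(\Sigma_{\pi'}-\Sigma)R_{\mathcal T},\,H(\theta',\pi)\big\rangle,\qquad
D^{\rm mean}_{\pi}(\theta')=\widehat{\mathbb E}\,\big\langle R_{\mathcal T}(M_\pi-M)v,\,r_{\theta'}\big\rangle .$$

They use $y$ only through $y_{\mathcal T}$. They are separately affine in $\theta'$, $\pi$ and $\pi'$.

**Intuition: what is being tested?** Suppose the checkpoint has twice the correct variance in a direction that is often visible. After whitening by $R_{\mathcal T}$, this is an error of constant size, however small the variance is. The discriminator detects it, and later checkpoints measure that direction in smaller units.

## 3.2 Learn the Activation Patterns

Matching the visible coordinates is not enough. If $y_2=-y_1$ is standard Gaussian, the two coordinates are never visible together. A generator with independent coordinates then has the correct marginal on every true pattern, but it also produces the pattern $\{1,2\}$.

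We rule this out with one-neuron and two-neuron statistics, as in [1, Section 3.2]. Let $\mathbb 1_{jk}$ indicate $\{j,k\}\subseteq\mathcal T$, and let $p_{jk}(\theta,v)$ be the probability of this event under $\theta$ given $v$. When $j=k$ we write a single index. Define

$$F_{jk}=\widehat{\mathbb E}\,[\tilde p_{jk}(\theta,v)-\mathbb 1_{jk}].$$

Here $\tilde p_{jk}\in[0,1]$ is a numerical approximation within $\eta$ of $p_{jk}$, chosen so that $\tilde p_j=0$ when $(Mv)_j\le-K$ (see Appendix B).

## 3.3 Final Algorithm

Pairs $(M,\Sigma)$ with $\Sigma$ symmetric form a Euclidean space of dimension $N=dm+d(d+1)/2$. We maintain an ellipsoid $\mathcal E=\{\theta+\sum_i\alpha_iA_i:|\alpha|\le1\}$ in this space. Its center is the checkpoint. Its $2N$ *probes* $\pi_i^\pm=\theta\pm A_i/(2N)$ are the competitors. Let

$$\mathcal C=\Big\{\theta':\ \Sigma'\succ0,\ \ \max_j\Sigma'_{jj}\le2,\ \ (y-M'v)_{\mathcal T}^\top(\Sigma'_{\mathcal T})^{-1}(y-M'v)_{\mathcal T}\le K^3\text{ on every sample}\Big\}.$$

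This set is convex. A point outside it is separated from it either by a vector $u\ne0$ with $u^\top\Sigma'u\le0$, or by the gradient of a violated constraint.

---

**Algorithm 1** (self-sharpening cuts)

Let $\mathcal E$ be the ball of radius $(d+2)\Gamma$ about $0$. In each round, perform the first step that applies.

1. If some probe $\pi\notin\mathcal C$, find a nonconstant affine $\ell$ with $\ell\le\ell(\pi)$ on $\mathcal C$.
2. If some $D\in\{D^{\rm cov}_{\pi,\pi'},D^{\rm mean}_\pi\}$ indexed by probes has $|D(\theta)|>\gamma^{20}$, set $\ell=\operatorname{sign}(D(\theta))\,D$.
3. If some $|F_j|>\gamma^2$, set $\ell(\theta')=\widehat{\mathbb E}[(\tilde p_j(\theta,v)-\mathbb 1_j)(M'v)_j]$.
4. If some $|F_{jk}|>\gamma$ with $j\neq k$, set $\ell(\theta')=\operatorname{sign}(F_{jk})\,\Sigma'_{jk}$.
5. Return $\theta$.

Update $\mathcal E$ with the cut $\ell\le\ell(\pi)$ after Step 1, and with $\ell\le\ell(\theta)$ after Steps 2–4.

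---

The update is the shallow cut of Yudin and Nemirovski [9, Section 3.3]. Suppose the boundary of a halfspace meets the copy of $\mathcal E$ shrunk by $1/(2N)$ about its center. Then one can compute an ellipsoid that contains the part of $\mathcal E$ in the halfspace and has volume at most $e^{-\Omega(1/N)}\operatorname{vol}(\mathcal E)$.

# 4 Main Theorem and High-Level Proof Plan

For the checkpoint $\theta$, write $a=(M^\star-M)v$ and $\Delta=\Sigma^\star-\Sigma$. For vectors $w$ and matrices $A$, define

$$\|w\|_T=|R_T^{1/2}w|,\qquad\|A\|_T=\|R_T^{1/2}AR_T^{1/2}\|_F,\qquad \mathsf{err}(T)=\min\{1,\|a\|_T+\|\Delta\|_T\}.$$

Expectations are under the target unless marked otherwise.

**Theorem 4.1** (main)**.** *Let the target be normalized and satisfy the hypotheses of Theorem 2.1. With probability at least $1-1/K$, Algorithm 1 stops after $O(N^2\log(K\Gamma))$ rounds. Its output satisfies $\Sigma^\star\preceq K^3\Sigma$ and $\mathbb E\,\mathsf{err}(\mathcal T)\le1/(2K)$. The soft laws of $\theta$ and $\theta^\star$ are within $1/K$ in TV, and $\mathrm{TV}(P_\theta,P_{\theta^\star})\le5/K$.*

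The proof uses four lemmas. The first three hold on a single event $\mathcal G$ of probability at least $1-1/K$, in every round with $\theta^\star\in\mathcal E$. The first shows that the checkpoint never badly underestimates a variance.

**Lemma C.1** (safe whitening)**.** *If the round passes Step 1, then $\Sigma^\star\preceq K^3\Sigma$. Both $\theta$ and $\theta^\star$ are affine combinations of probes with total absolute weight $\lesssim1$. For $\theta'$ equal to $\theta$ or a probe, $\|(M'-M^\star)v\|_{\mathcal T}\le K^3$ on every sample.*

Next, the swap identity gives accuracy on typical patterns.

**Lemma D.1** (visible coordinates)**.** *A cut from Step 2 has $\ell(\theta^\star)\le\ell(\theta)-\eta$. If the round passes Step 2, then $\mathbb E\,\mathsf{err}(\mathcal T)\lesssim\gamma^5$ and $\max_j|\Delta_{jj}|\lesssim\gamma^{10}$.*

Let $\chi(u)=\Phi((u-h)/\tau)$, where $\Phi$ is the standard normal distribution function. Given $v$, let $\mathbb E_s$ denote expectation under $\theta+s(\theta^\star-\theta)$. Put

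$$J_j=\int_0^1\mathbb E_s\chi'(y_j)\,ds,\qquad J_{jk}=\int_0^1\mathbb E_s[\chi'(y_j)\chi'(y_k)]\,ds,$$

$$\Xi(v)=\sum_j\big(|a_j|J_j+|\Delta_{jj}|\big)+\sum_{j\ne k}|\Delta_{jk}|J_{jk}.$$

The quantity $\Xi$ controls the probability that flows between patterns along this path.

**Lemma E.1** (patterns)**.** *A cut from Step 3 or 4 has $\ell(\theta^\star)\le\ell(\theta)-\eta$. If the round passes Step 4, then $\mathbb E\,\Xi\lesssim\gamma$.*

Finally, these two kinds of accuracy imply accuracy in TV.

**Lemma F.1** (local to global)**.** *Let $\Sigma,\Sigma^\star\succ0$ have diagonal entries at most $2$. Given $v$, their soft laws have TV distance $\lesssim(\mathbb E[\mathsf{err}(\mathcal T)\mid v]+\Xi(v))^{1/2}$.*

*Proof of Theorem 4.1.* On $\mathcal G$, every sample has $|(\Sigma^\star)^{-1/2}(y-M^\star v)|\le K$. Let $\mathcal B$ be the ball about $\theta^\star$ of radius $\eta(K\Gamma)^{-C}$, for a large constant $C$. Its points satisfy $\Sigma'\succeq\Sigma^\star/2$ and $\Sigma'_{jj}\le2$, and their sample constraints have value at most $2(K+1)^2$. Thus $\mathcal B\subseteq\mathcal C$, and Step 1 never cuts $\mathcal B$.

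In Steps 2–4, Lemma C.1 gives $\|R_T\|\le K^3\Gamma$, so $\ell$ is $(K\Gamma)^{O(1)}$-Lipschitz. The margin $\eta$ in Lemmas D.1 and E.1 again protects $\mathcal B$. By induction $\mathcal B\subseteq\mathcal E$ in every round, and comparing volumes bounds the number of rounds.

At termination, the four lemmas and Jensen's inequality bound the distance between the soft laws by $K^{O(1)}\sqrt\gamma\le1/K$. Lemma D.1 also gives $\Sigma_{jj}\ge K^{-6}/4$. By Claim B.1, passing from soft laws to ReLU outputs costs at most $2/K$ for each generator. ∎

# 5 Discussion: Learning Degenerate Generative Models

For one ReLU layer, poor conditioning costs no samples and only polylogarithmic time. Several questions remain.

- **The polynomial.** Our exponents are large and unoptimized. Can the sample bound of Theorem 2.4 be attained efficiently?
- **Gradient training.** We use cutting planes. We do not know whether gradient descent ascent on these discriminators succeeds.
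- **Hidden layers.** Corollary 2.3 needs the activations of every layer. Without them, one hidden layer is already hard for statistical query algorithms in the worst case [4].

# Appendix I: Some Missing Details

## A More on Related Works

**Truncated and coarse data.** In truncated Gaussian estimation [5, 15], every surviving sample is complete, so the whole data set can be whitened at once. In our problem a complete sample can have exponentially small probability. A ReLU output also specifies a convex set containing $y$. Kalavasis et al. [11] give efficient algorithms for such coarse observations, but estimate only the mean.

**Sources of the techniques.** Gaussian splitting [14, 17, 18] needs the true covariance to make the two parts independent; see [7] for what is possible without it. We instead treat independence as a constraint on the unknown covariance. We have not seen (3.2) used for estimation before. The interpolation formula (B.1) is Price's theorem [16], and the same covariance path gives the descent direction in [1, Appendix F.4]. Repeated whitening also appears in private Gaussian estimation [12]. Step 1 is the usual ellipsoid rounding procedure [9]. Theorem 2.4 uses Yatracos' minimum distance method [6].

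## B Missing Setup for Section 3

For smooth $f$ with bounded derivatives, Gaussian interpolation gives

$$\frac{d}{ds}\mathbb E_sf(y)=\mathbb E_s\mathcal Lf(y),\qquad\mathcal Lf=\langle a,\nabla f\rangle+\tfrac12\langle\Delta,\nabla^2f\rangle. \tag{B.1}$$

We have $p_j=\mathbb E_\theta[\chi(y_j)\mid v]$ and, for $j\ne k$, $p_{jk}=\mathbb E_\theta[\chi(y_j)\chi(y_k)\mid v]$. Also $0\le\chi'\le1/\tau$ and $|\chi''|\le1/\tau^2$. So each $p_{jk}$ is a $K^{O(1)}$-Lipschitz function of at most five means and covariances. When the variances are at most $2$, clipping the means to $[-K,K]$ changes it by $e^{-\Omega(K^2)}$. We therefore read $\tilde p_{jk}$ from a table of size $\mathsf{poly}(K/\eta)$, computed by quadrature.

**Claim B.1.** *For a generator with all standard deviations at least $K^{-3}/2$, the sets $\mathcal T$ and $\{j:y_j>0\}$ disagree at a given $j$ with probability at most $2/K^2$. In particular, they differ with probability at most $2/K$.*

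*Proof.* Disagreement requires $|\xi_j|>K$ or $0<y_j\le2h$. The density of $y_j$ is at most $0.8K^3$. ∎

Write $y=M^\star v+(\Sigma^\star)^{1/2}z$. Call a sample *tame* if $|z|,|\xi|\le K$. This fails with probability $e^{-\Omega(K^2)}$.

**Fact B.2.** *Consider a family of functions of $(v,z,\xi)$ with $\mathsf{poly}(K/\eta)$ real parameters, evaluated by one program using $\mathsf{poly}(K/\eta)$ arithmetic operations and comparisons. Suppose each has magnitude $\lesssim(1+|z|+|\xi|)^2$. With probability at least $1-e^{-K}$, every member satisfies $|\widehat{\mathbb E}f-\mathbb Ef|\lesssim\eta$.*

*Proof.* Set the functions to zero on samples that are not tame. They become bounded by $K^{O(1)}$, and their expectations change by at most $\eta$. Their empirical averages are unchanged except with probability $ne^{-\Omega(K^2)}$. A class with $k$ real parameters whose membership test takes $t$ such operations has VC dimension $O(kt)$ [8]. So the superlevel sets have VC dimension $\mathsf{poly}(K/\eta)$. Apply the VC inequality and integrate over levels. ∎

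**Lemma B.3** (warm start)**.** *Suppose $|v|,\|M^\star\|_F\le\Gamma$ and $1/\Gamma\le\sigma_j\le\Gamma$. Using $n$ samples and time $\mathsf{poly}(K,\log\Gamma)$, with probability at least $1-1/K$ we can do the following. We discard some coordinates, each positive with probability at most $4/K$. We rescale the others by powers of two so that $1/(4K^2)\le\sigma_j\le1/2$ and $\Pr[y_j>0]\ge2/K$.*

*Proof.* Discard $j$ if it is positive in less than a $3/K$ fraction of samples. The probability bounds follow from Fact B.2.

For a remaining $j$, let $\rho(w)$ be the largest value of $|x_j-\langle w,v\rangle|$ over samples with $x_j>0$. Apply Fact B.2 to the events $|y_j-\langle w,v\rangle|\le\rho$. For every $w$, the Gaussian density bound gives

$$2/K\le\Pr\big[|y_j-\langle w,v\rangle|\le\rho(w)\big]\le\rho(w)/\sigma_j. \tag{B.2}$$

On tame samples, the true row of $M^\star$ has $\rho\le K\sigma_j$. Minimize the convex function $\rho$ over $|w|\le\Gamma$, to additive error $1/\Gamma$, by the ellipsoid method. The value $\rho$ obtained lies in $[2\sigma_j/K,\,2K\sigma_j]$. Divide coordinate $j$ by a power of two in $[K\rho,2K\rho]$. ∎

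# Appendix II: Complete Proofs

## C Safe Whitening

If $0\preceq\Sigma'\preceq K^3\Sigma$, then for every $T$,

$$\|R_T^{1/2}(\Sigma')^{1/2}\|\le K^{3/2}. \tag{C.1}$$

Let $\iota$ indicate that both $\|a\|_{\mathcal T}$ and $\|(M'-M^\star)v\|_{\mathcal T}$ are at most $K^3$. It depends on the sample only through $(v,\mathcal T)$. Let $\operatorname{clip}$ denote clipping to $[-K^4,K^4]$. Consider the statistics

$$\iota\,\langle R_{\mathcal T}(\Sigma''-\Sigma)R_{\mathcal T},H(\theta^\star,\theta')\rangle,\qquad \iota\,\langle R_{\mathcal T}(M'-M)v,r_{\theta^\star}\rangle,\qquad \iota\,\langle R_{\mathcal T}a,\Delta\xi\rangle,$$

$$\|\Delta\|_{\mathcal T}^2,\qquad\min\{1,\|a\|_{\mathcal T}^2\},\qquad\tilde p_{jk}-\mathbb 1_{jk},\qquad(\tilde p_j-\mathbb 1_j)\operatorname{clip}(a_j).$$

The parameters range over all $\theta,\theta',\theta''$ with diagonal covariance entries at most $2$, $\Sigma\succ0$, and $0\preceq\Sigma',\Sigma'',\Sigma^\star\preceq K^3\Sigma$. By (C.1),

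$$\|y-M^\star v\|_T\lesssim|z|,\qquad\|\Sigma'\xi\|_T\lesssim|\xi|,\qquad\|\Sigma'\|_T+\|\Sigma^\star\Sigma'\|_T\lesssim1,$$

and the same holds with any of the other covariances in place of $\Sigma'$. So Fact B.2 applies. Let $\mathcal G$ be the event that its conclusion holds for these statistics and that all samples are tame. This one event covers all rounds, which is why the sample size does not depend on $\Gamma$.

*Proof of Lemma C.1.* By convexity $\theta\in\mathcal C$. The covariances of $\pi_i^+$ and $\pi_i^-$ are positive definite and sum to $2\Sigma$, so each is at most $2\Sigma$. Since $\theta^\star\in\mathcal E$,

$$\theta^\star=\theta+N\sum_i\alpha_i(\pi_i^+-\pi_i^-)\quad\text{with }|\alpha|\le1,\qquad\theta=\tfrac12(\pi_1^++\pi_1^-).$$

This gives the affine combinations, and also $\Sigma^\star\preceq(1+2N^{3/2})\Sigma\preceq K^3\Sigma$.

For $\theta'$ equal to $\theta$ or a probe, membership in $\mathcal C$ gives $\|y-M'v\|_{\mathcal T}^2\le2K^3$. Tameness and (C.1) give $\|y-M^\star v\|_{\mathcal T}\le K^{5/2}$. The triangle inequality finishes the proof. ∎

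## D Learning the Visible Coordinates

The norm $\|w\|_T$ is the supremum of $\langle u,w\rangle$ over $u$ supported on $T$ with $u^\top\Sigma u\le1$. Since $\Sigma_{jj}\le2$, it follows that

$$\|\Delta e_j\|_T\le\sqrt2\,\|\Delta\|_{T\cup j}\ \text{ for all }j,\qquad |a_j|\le\sqrt2\,\|a\|_T,\ \ |\Delta_{jj}|\le2\|\Delta\|_T\ \text{ for }j\in T. \tag{D.1}$$

Given $y$, the set $\mathcal T\setminus\{j\}$ is independent of $\xi_j$. Therefore, for $j\notin T$,

$$\mathbb E[\xi_j\mathbb 1_{\mathcal T=T}\mid v,y]=-\mathbb E[\xi_j\mathbb 1_{\mathcal T=T\cup j}\mid v,y]. \tag{D.2}$$

This lets us charge the effect of a hidden coordinate to a pattern in which it is visible.

*Proof of Lemma D.1.* By Lemma C.1, $\iota=1$ on all samples when $\theta'$ is $\theta$ or a probe. By (3.1), the first two statistics in Appendix C have mean zero. So every discriminator in Step 2 has $|D(\theta^\star)|\lesssim\eta$, and hence $|D(\theta^\star)|\le\gamma^{20}/2$. This proves the margin.

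Suppose the round passes Step 2. By separate affinity and Lemma C.1, the bounds $|D(\theta)|,|D(\theta^\star)|\lesssim\gamma^{20}$ extend to competitors $\pi,\pi'\in\{\theta,\theta^\star\}$. By (3.2) and the symmetry of $R_{\mathcal T}\Delta R_{\mathcal T}$,

$$\widehat{\mathbb E}\|\Delta\|_{\mathcal T}^2=D^{\rm cov}_{\theta^\star,\theta^\star}(\theta)-D^{\rm cov}_{\theta,\theta^\star}(\theta^\star)\lesssim\gamma^{20}.$$

On $\mathcal G$ this gives $\mathbb E\|\Delta\|_{\mathcal T}^2\lesssim\gamma^{20}$. Normalization and Claim B.1 give $\Pr[j\in\mathcal T]\ge1/(2K)$. Hence $|\Delta_{jj}|\lesssim\gamma^{10}$ by (D.1).

For the mean, $r_\theta-r_{\theta^\star}=a+\Delta\xi/\tau$ gives

$$\widehat{\mathbb E}\|a\|_{\mathcal T}^2=D^{\rm mean}_{\theta^\star}(\theta)-D^{\rm mean}_{\theta^\star}(\theta^\star)-\tau^{-1}\widehat{\mathbb E}[\iota\,\langle R_{\mathcal T}a,\Delta\xi\rangle],$$

where $\iota$ is taken with $\theta'=\theta$. Expand $\Delta\xi=\sum_j\xi_j\Delta e_j$. On pattern $T$, the coefficient of $\xi_j$ depends only on $(v,T)$, and it has magnitude $\lesssim\|\Delta\|_{T\cup j}$ by (D.1). Apply (D.2) whenever $j\notin T$. For fixed $j$, each set $T\cup j$ arises from at most two sets $T$, so

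$$\big|\mathbb E[\iota\,\langle R_{\mathcal T}a,\Delta\xi\rangle]\big|\lesssim\sum_j\mathbb E\big[|\xi_j|\,\|\Delta\|_{\mathcal T}\big]\lesssim\gamma^{10}.$$

Using $\mathcal G$ twice, we obtain $\mathbb E\min\{1,\|a\|_{\mathcal T}^2\}\lesssim\gamma^{10}$. Cauchy–Schwarz now gives $\mathbb E\,\mathsf{err}(\mathcal T)\lesssim\gamma^5$. ∎

## E Learning the Activation Patterns

We prove Lemma E.1. The round has passed Step 2, so the conclusions of Lemma D.1 hold. Write $p_{jk}=p_{jk}(\theta,v)$ and $p^\star_{jk}=p_{jk}(\theta^\star,v)$.

### E.1 One Neuron

**If Step 3 cuts.** Let $u=-a_j$, so that $\ell(\theta)-\ell(\theta^\star)=\widehat{\mathbb E}[(\tilde p_j-\mathbb 1_j)u]$. Replacing $u$ by $\operatorname{clip}(u)$ does not increase any term:

- If $j\in\mathcal T$, then $|u|\le\sqrt2K^3$ by Lemma C.1 and (D.1), and nothing is clipped.
- If $j\notin\mathcal T$ and $u>K^4$, the coefficient $\tilde p_j$ is nonnegative.
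- If $j\notin\mathcal T$ and $u<-K^4$, tameness gives $(M^\star v)_j\le2h+K$. Then $(Mv)_j\le-K$, so $\tilde p_j=0$.

Let $p_j^\circ=p_j((M,\Sigma^\star),v)$. Then $|p_j^\circ-\tilde p_j|\lesssim\gamma^{10}$. The difference $p_j^\circ-p_j^\star$ has the sign of $u$, and its magnitude is at most $\min\{1,|u|/\tau\}$. Therefore

$$(p_j^\circ-p_j^\star)\operatorname{clip}(u)\ge\tau(p_j^\circ-p_j^\star)^2.$$

Since $|F_j|>\gamma^2$, we have $|\mathbb E[p_j^\circ-p_j^\star]|\ge\gamma^2/2$ on $\mathcal G$. It follows that

$$\ell(\theta)-\ell(\theta^\star)\ge\tau\gamma^4/4-K^{O(1)}\gamma^{10}\ge\eta.$$

**If Step 3 passes.** The Lipschitz bounds give

$$(p_j^\star-p_j)_+\lesssim\min\{p_j^\star,|a_j|\}+|\Delta_{jj}|\le\big(p_j^\star\min\{1,|a_j|\}\big)^{1/2}+|\Delta_{jj}|.$$

By (D.1), $\mathbb E[p_j^\star\min\{1,|a_j|\}]\lesssim\mathbb E\,\mathsf{err}(\mathcal T)\lesssim\gamma^5$. Thus

$$\mathbb E|p_j-p_j^\star|=\mathbb E[p_j-p_j^\star]+2\,\mathbb E(p_j^\star-p_j)_+\lesssim\gamma^2.$$

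Formula (B.1) gives $|p_j^\star-p_j-a_jJ_j|\lesssim|\Delta_{jj}|$. Hence

$$\mathbb E[|a_j|J_j]\lesssim\gamma^2. \tag{E.1}$$

### E.2 Two Neurons

For $j\ne k$, apply (B.1) to $\chi(y_j)\chi(y_k)$. This gives

$$|p^\star_{jk}-p_{jk}-\Delta_{jk}J_{jk}|\lesssim|a_j|J_j+|a_k|J_k+|\Delta_{jj}|+|\Delta_{kk}|.$$

By (E.1) and $\mathcal G$, we get $|F_{jk}+\Delta_{jk}\mathbb EJ_{jk}|\lesssim\gamma^2$. Also $0\le J_{jk}\le\tau^{-2}$.

If $|F_{jk}|>\gamma$, then $\ell(\theta)-\ell(\theta^\star)=-\operatorname{sign}(F_{jk})\Delta_{jk}\ge\tau^2\gamma/2\ge\eta$. Otherwise $|\Delta_{jk}|\,\mathbb EJ_{jk}\lesssim\gamma$. If this holds for all pairs, then (E.1) and Lemma D.1 give $\mathbb E\,\Xi\lesssim\gamma$. ∎

## F From Local Accuracy to Total Variation

We prove Lemma F.1. Fix $v$, and let $\beta=\mathbb E[\mathsf{err}(\mathcal T)\mid v]+\Xi(v)$. We may assume $\beta\le1$.

### F.1 The Pattern Law Moves Little

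Let

$$w_T(y)=\Pr[\mathcal T=T\mid y]=\prod_{j\in T}\chi(y_j)\prod_{j\notin T}(1-\chi(y_j)).$$

The product form gives $\sum_T|\partial_jw_T|=2\chi'(y_j)$ and $\sum_T|\partial_j^2w_T|=2|\chi''(y_j)|$. For $j\ne k$ it gives $\sum_T|\partial_j\partial_kw_T|=4\chi'(y_j)\chi'(y_k)$. Consequently

$$\int_0^1\mathbb E_s\sum_T|\mathcal Lw_T|\,ds\lesssim\Xi(v). \tag{F.1}$$

By (B.1), $\mathbb E_s\mathsf{err}(\mathcal T)\lesssim\beta$ for every $s\in[0,1]$.

Call $T$ *good* if $\mathsf{err}(T)<1/2$. The other patterns have probability $\lesssim\beta$ at both ends of the path. It therefore suffices to bound the change in $\mathbb E_s\sum_{T\text{ good}}f_T(y_T)w_T(y)$ for smooth, compactly supported $f_T$ with $|f_T|\le1$. We use

$$\mathcal L(f_Tw_T)=f_T\,\mathcal Lw_T+w_T\,\mathcal Lf_T+\nabla f_T^\top\Delta\nabla w_T. \tag{F.2}$$

The first term is controlled by (F.1).

### F.2 Removing Derivatives from the Test Function

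Fix $s$ and a good $T$, and write $f=f_T$. Let $\mu_s,\Sigma_s$ be the mean and covariance at time $s$. Let $R$ be the padded inverse of $(\Sigma_s)_T$. Goodness gives $R\preceq2R_T$.

Put $r=y-\mu_s-\Sigma_s\xi/\tau$, which is independent of $g$ under $\mathbb E_s$. Gaussian integration by parts gives

$$\mathbb E_s[rG\mid g]=\Sigma_s\,\mathbb E_s[\nabla_yG-\nabla_\xi G/\tau\mid g]$$

for smooth $G(y,\xi)$ that, with its derivatives, grows at most polynomially. Since $\nabla f$ is supported on $T$, we have $R\Sigma_s\nabla f=\nabla f$. Taking $G$ to be $f$, $f\xi_j$, $fr_k$ and $\partial_kf$ yields

$$\begin{aligned}
\mathbb E_s[\nabla f\mid g]&=R\,\mathbb E_s[fr\mid g],\\
\mathbb E_s[\xi_j\nabla f\mid g]&=R\,\mathbb E_s[f\,(\xi_jr+\Sigma_se_j/\tau)\mid g],\\
\mathbb E_s[\nabla^2f\mid g]&=R\,\mathbb E_s[f\,(rr^\top-\Sigma_s-\Sigma_s^2/\tau^2)\mid g]\,R.
\end{aligned}\tag{F.3}$$

Let $Z=1+|\xi|+|\Sigma_s^{-1/2}r|$. It does not depend on $T$. Since $\|\Sigma_s\|\le2d$, we have $\mathbb E_sZ^4\lesssim1$. The matrix $R^{1/2}\Sigma_s^{1/2}$ is a contraction, and $\mathcal T$ is a function of $g$. The first and third lines of (F.3) therefore give

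$$|\mathbb E_s[w_T\mathcal Lf]|\lesssim\mathsf{err}(T)\,\mathbb E_s[Z^2\mathbb 1_{\mathcal T=T}]. \tag{F.4}$$

For the last term of (F.2), note that $\partial_jw_T=\tau^{-1}\mathbb E[\xi_j\mathbb 1_{\mathcal T=T}\mid y]$. By (D.2), we may replace the event by $\mathcal T=T\cup j$ at the cost of a sign. The second line of (F.3) then gives

$$\big|\mathbb E_s[\langle\nabla f,\Delta e_j\rangle\,\partial_jw_T]\big|\lesssim\|\Delta e_j\|_T\,\mathbb E_s[Z^2\mathbb 1_{\mathcal T=T\cup j}]. \tag{F.5}$$

We claim that $\|\Delta e_j\|_T\le4\,\mathsf{err}(T\cup j)$. If $\|\Delta\|_{T\cup j}\le1$, this follows from (D.1). Otherwise $\mathsf{err}(T\cup j)=1$. In that case $\Sigma^\star_T\preceq\frac32\Sigma_T$ gives

$$\|\Delta e_j\|_T\le\|\Sigma^\star e_j\|_T+\|\Sigma e_j\|_T\le\sqrt3+\sqrt2<4.$$

Now sum (F.4) and (F.5) over good $T$ and over $j$. By Cauchy–Schwarz and $\mathsf{err}\le1$, the total is

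$$\lesssim\mathbb E_s[Z^2\,\mathsf{err}(\mathcal T)]\lesssim\sqrt\beta.$$

Integrating over $s$ proves the lemma. ∎

## G Putting All Together

### G.1 Proof of Theorem 2.1

Apply Lemma B.3. The remaining target is normalized, with $\Gamma$ replaced by $(K\Gamma)^{O(1)}$. Apply Theorem 4.1 to fresh samples and undo the scaling. Give the discarded coordinates zero mean and zero variance. The error is at most $(4d+5)/K\le\varepsilon$. ∎

### G.2 Proof of Theorem 2.2

We add a very small amount of noise, learn the resulting full-rank generator, and then restore the exact linear relations.

**Fact G.1.** *Let $V,V_1,\dots,V_n$ be i.i.d. random subspaces of a space of dimension at most $K$. With probability at least $1-e^{-K}$, we have $\Pr_V[V\not\subseteq V_1+\dots+V_n]\le\eta$.*

*Proof.* The probability in question is nonincreasing as terms are added. While it exceeds $\eta$, each term raises the dimension with probability above $\eta$. The dimension rises at most $K$ times, so a Chernoff bound applies. ∎

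**Deterministic coordinates.** Discard rarely positive coordinates as in Lemma B.3. By (B.2), a remaining coordinate has $\sigma_j=0$ exactly when some linear function $\langle w,v\rangle$ fits all its positive samples. Gaussian elimination decides this.

For such a coordinate, output $\mathsf{ReLU}(\langle w,v\rangle)$ if $v$ is in the span of the inputs of those samples, and $0$ otherwise. An error requires $x_j>0$ with $v$ outside the span. By Fact G.1 this has probability at most $\eta$. The other coordinates have $\sigma_j\ge2^{-B}$, and we normalize them by Lemma B.3.

**Adding noise.** Let $\Pi_T$ be the orthogonal projector onto $\ker\Sigma^\star_T$, padded with zeros. Determinant bounds give a known $\Lambda=2^{\mathsf{poly}(B,\log K)}$ with three properties:

- the entries of $\Sigma^\star$ have a common denominator at most $\Lambda$;
- the entries of every $\Pi_T$ are fractions with denominators at most $\Lambda$;
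- the nonzero eigenvalues of every $\Sigma^\star_T$ are at least $1/\Lambda$.

Set $t=(K\Lambda)^{-Cd}$ for a large constant $C$. The target $\theta^t=(M^\star,\Sigma^\star+t^2I)$ is normalized. We simulate its soft samples by using $x+t\zeta$ in place of $x$, with $\zeta\sim\mathcal N(0,I)$. The simulation is exact whenever $\|t\zeta+\tau\xi\|_\infty\le h$, which fails with probability $e^{-\Omega(K^2)}$. Let $\theta=(M,\Sigma)$ be the output of Theorem 4.1 for $\theta^t$. The time is polynomial in $K$ and $B$.

**Finding the kernels.** Given $T$, round each entry of $t(\Sigma_T+tI)^{-1}$ to the nearest fraction with denominator at most $\Lambda$, using continued fractions. Pad with zeros. Replace by zero each row $u^\top$ with $u^\top\Sigma u>2t^2$, and call the result $Q_T$.

Every row of $Q_T$ lies in $\ker\Sigma^\star$. Indeed, $\Sigma^\star\preceq K^3\Sigma$ gives $u^\top\Sigma^\star u\le2K^3t^2$. This number has denominator at most $\Lambda^{2d+1}$, so it is zero.

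By Theorem 4.1, with probability at least $1-1/K$ the pattern $T$ of a sample from $\theta^t$ has $\mathsf{err}(T)<1/2$. For such $T$,

$$\tfrac23(\Sigma_T^\star+t^2I)\preceq\Sigma_T\preceq2(\Sigma^\star_T+t^2I).$$

Adding $tI$ and inverting gives, on the coordinates in $T$,

$$\frac{\Pi_T}{1+2t}\preceq t(\Sigma_T+tI)^{-1}\preceq\Pi_T+2t\Lambda I.$$

Since $2t\Lambda<1/(2\Lambda^2)$, rounding recovers $\Pi_T$. Its rows have norm at most $1$ and so pass the test. Hence $Q_T=\Pi_T$.

**Finding the offsets.** On $n$ fresh samples, with patterns drawn as under $\theta^t$, solve the linear equations $Q_{\mathcal T}\widetilde Mv=Q_{\mathcal T}x$ for $\widetilde M$. Here $x$ is the unperturbed output. The matrix $M^\star$ is a solution, because the rows of $Q_{\mathcal T}$ are supported on $\mathcal T$ and lie in $\ker\Sigma^\star$. Apply Fact G.1 to the span of the matrices $uv^\top$, where $u^\top$ runs over these rows. It shows that $Q_{\mathcal T}\widetilde Mv=Q_{\mathcal T}M^\star v$ on a new sample with probability at least $1-\eta$.

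**The sampler.** Given $v$, draw a soft sample $(T,\hat y_T)$ from $\theta$. Output

$$(I-Q_T)\hat y_T+Q_T\widetilde Mv,$$

with zeros outside $T$. Feeding this map a soft sample from $\theta^t$ instead changes its law by at most $1/K$. Except with probability $2/K$, the output is then $y_T+t(I-\Pi_T)\zeta_T$, where $y$ is a true preactivation.

The pattern of $y+t\zeta+\tau\xi$ differs from that of $g=y+\tau\xi$ with probability $\lesssim t$, so we may use the latter. Condition on $(v,g,\zeta)$. Then $y$ is Gaussian, with covariance

$$\tau^2\Sigma^\star(\Sigma^\star+\tau^2I)^{-1}\succeq\tau^2\Sigma^\star/(d+1).$$

The shift $t(I-\Pi_T)\zeta_T$ lies in the range of $\Sigma^\star_T$. It therefore changes the conditional law of $y_T$ by $\lesssim t\sqrt\Lambda\,|\zeta|$ in TV. Averaging and applying Claim B.1, the total error is $O(d/K)\le\varepsilon$. The total failure probability obeys the same bound. ∎

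### G.3 Proof of Corollary 2.3

Use the input $v=(x_{\ell-1},1)$ for layer $\ell$. Its expected norm is at most $2^{L\cdot\mathsf{poly}(B)}$. By Markov's inequality, discarding inputs that exceed this bound by a factor $2L/\varepsilon$ removes probability at most $\varepsilon/(2L)$. Apply Theorem 2.2 to the remaining samples with accuracy $\varepsilon/(2L)$. Coupling the true and learned chains one layer at a time adds the errors. ∎

### G.4 Proof of Theorem 2.4

At a point $x$ with support $S$, the density of $P_\theta$ on that face of the orthant is

$$f_\theta(x)=\det(2\pi\Sigma_S)^{-1/2}\,e^{-q/2}\,\Pr[\mathcal N(c,C)\le0].$$

Here $q$ is the squared Mahalanobis distance of $x_S$ from its mean. The pair $(c,C)$ is the conditional mean and covariance of $(y_j/\sqrt{\Sigma_{jj}})_{j\notin S}$ given $y_S=x_S$.

**Quantizing the density.** Partition $\mathbb R$ into intervals of length $K^{-8}$ covering $[-K^2,K^2]$, together with two rays. The *cell* of $(\theta,x)$ records the parts containing $q$ and the entries of $c$ and $C$. Define $\tilde f_\theta\le f_\theta$ by replacing $e^{-q/2}\Pr[\mathcal N(c,C)\le0]$ with its infimum over the cell, where $C\succeq0$ has diagonal entries at most $1$.

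Couple two Gaussians from one cell as $c+C^{1/2}z$ and $c'+(C')^{1/2}z$. We have

$$\|C^{1/2}-(C')^{1/2}\|\le\|C-C'\|^{1/2}\le\sqrt d\,K^{-4}.$$

So if $|z|\le K$ and the first vector is at most $-K^{-2}$ in every coordinate, the second is nonpositive. This also holds for coordinates whose means lie in a ray. Integrating over all $2^d$ faces,

$$\int\tilde f_\theta\ge1-K^{-8}-dK^{-2}-2^{d+1}\Pr[|z|>K]\ge1-1/K.$$

Hence the set $A_{\theta,\theta'}=\{\tilde f_\theta>\tilde f_{\theta'}\}$ satisfies

$$P_\theta(A_{\theta,\theta'})-P_{\theta'}(A_{\theta,\theta'})\ge\mathrm{TV}(P_\theta,P_{\theta'})-2/K.$$

**Counting.** Warren's bound [19], in the form given in [8], says that $p\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(8eDp/k)^k$ sign patterns. Fix $s$ points. Their cells under $\theta$ and $\theta'$ are determined by the signs of $s\cdot\mathsf{poly}(K)$ polynomials of degree $O(d)$ in $O(d^2)$ variables, namely the parameters and the standard deviations. Once the cells are fixed, membership of each point in $A_{\theta,\theta'}$ compares fixed multiples of $\det\Sigma_S$ and $\det\Sigma'_S$. Two applications of the bound leave $(sK)^{O(d^2)}$ possible subsets. So the sets $A_{\theta,\theta'}$ have VC dimension $O(d^2\log K)$.

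**The estimator.** From $n'$ samples, choose $\theta$ that minimizes, to within $1/K$, the largest difference between $P_\theta$ and the empirical law on these sets. By the VC inequality [6], with probability $0.9$ its TV error is $O(\sqrt{d^2\log K/n'}+1/K)$. This proves the upper bound.

For optimality, the $\widetilde\Omega(d^2/\varepsilon^2)$ lower bound for learning a Gaussian [2] uses a finite family of distributions. Adding a sufficiently large common bias makes the ReLU act as the identity on all of them, up to arbitrarily small probability. The lower bound therefore carries over. ∎
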